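\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xeb}{\omega_{\mathrm{XEB}}}
\newcommand{\one}{\mathbf{1}}

\title{\large\textbf{Unbiased Fidelity Estimation with Randomly Paired Qubits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local measurements can certify a generic $n$-qubit state from few copies. Sun, Waite, Bremner, and Ferrie proposed to read the certification statistic as an estimate of the fidelity, but this estimate is biased. We ask how many qubits must be measured jointly for the bias to be removable at no cost in sample complexity. The answer is two, provided that the pairs are redrawn at random for every copy. One layer of Bell measurements on a random matching, with one or two qubits left unpaired, gives an exactly unbiased estimator of the fidelity $F$. For all but an exponentially small fraction of the targets in any state $4$-design, and for every lab state, its variance is $2/\sqrt3+2F-F^2+o(1)$. Global Clifford shadows give $1+2F-F^2+o(1)$. Thus $\cO(\epsilon^{-2}\log(M/\delta))$ copies estimate $M$ fidelities to any accuracy $\epsilon$. The constant $2/\sqrt3$ is optimal among unbiased estimators built on target-independent two-qubit measurements. On the same data, the linear cross-entropy score is within $2/n$ of the fidelity under arbitrary noise. By contrast, any fixed partition into blocks of $k$ qubits requires $n^{\Omega(k^{-1}\log(1/\epsilon))}$ copies for small constant $\epsilon$.
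\end{abstract}

\tableofcontents

\section{Introduction}
The fidelity $F=\langle\psi|\rho|\psi\rangle$ between a lab state $\rho$ and a known target $|\psi\rangle$ is the usual figure of merit for state preparation. Projecting onto $|\psi\rangle$ estimates it to additive error $\epsilon$ from $\cO(\epsilon^{-2})$ copies, but this measurement is as hard to implement as the preparation under test. One would like the same sample complexity from a measurement that involves very little entanglement, does not depend on the target, and assumes nothing about the noise.

\paragraph{Prior work.}
For generic targets, direct fidelity estimation uses $\cO(2^n/\epsilon^2)$ copies~\cite{FL,dSLP}. Single-qubit Pauli shadows use $o(2^{0.9675n})/\epsilon^2$ copies for every target~\cite{ADLY}. Certification is much cheaper. Huang, Preskill, and Soleimanifar~\cite{HPS} certify almost all states from polynomially many single-qubit measurements, and adaptivity extends this to all states~\cite{GHO}. Later tests for typical targets tolerate a constant infidelity and use a constant number of copies~\cite{CLSW,CLS,Du}. These tests determine the infidelity only up to a constant factor. Cao and Bai~\cite{CB} study local certification of typical targets at an arbitrary fixed pair of fidelity thresholds, and find sharp transitions in the copy complexity.

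Entangling gates remove the restriction to certification. Global Clifford shadows estimate any fidelity with constant variance~\cite{HKP}. Approximate designs reproduce this, up to a bias, in depth logarithmic in $n$ on a line~\cite{SHH} and doubly logarithmic in $n$ with long-range gates and ancillas~\cite{CSBH}. Shallow shadows~\cite{Bertoni} and their approximate inversion~\cite{Cioli} are also analyzed at logarithmic depth. Zhang \textit{et al.}~\cite{Zhang} give a constant-depth shadow protocol and apply it to stabilizer fidelities. The measurement closest to ours is that of Ippoliti~\cite{Ippoliti}, who uses Bell measurements on a prescribed dimer covering to estimate Pauli observables.

Our starting point is the proposal of Sun, Waite, Bremner, and Ferrie~\cite{SWBF}. They take a classical shadow of $k$ random qubits, measure the others in the $Z$ basis, and use the shadow overlap of~\cite{HPS} as an estimate of $F$. Their guarantee requires $\epsilon$ to exceed a bound on the bias, and they suggest raising $k$ to lower it. The bias can be large. The lab state $Z_1|\psi\rangle$ produces the same data as $|\psi\rangle$ whenever qubit $1$ is measured in the $Z$ basis. Its shadow overlap is therefore at least $1-k/n$, although for a Haar-random target its fidelity is exponentially small. This suggests trading bias against a different notion of locality, the size of the blocks that are measured jointly:
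\begin{quote}
\emph{How many qubits must be measured jointly to estimate the fidelity with a generic target, without bias, from a number of copies that does not grow with $n$?}
\end{quote}

\paragraph{Contributions.}
We show that two qubits are necessary and sufficient.
\begin{itemize}
\item \textbf{Unbiased estimation in depth one}: Bell measurements on a fresh random matching give an unbiased estimator. For typical targets, its variance exceeds that of global Clifford shadows by only $2/\sqrt3-1\approx0.155$. The protocol uses no ancillas and no adaptivity.
\item \textbf{Cross-entropy without a noise model}: On the same data, the linear cross-entropy score has bias at most $2/n$ for every lab state.
\item \textbf{Lower bounds}: The constant $2/\sqrt3$ is optimal. Fixed blocks of any constant size cannot give a sample complexity independent of $n$.
\item \textbf{Mixed targets}: The same data estimate the Uhlmann fidelity with a typical rank-$r$ target from $\cO(r^3/\epsilon^4)$ copies.
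\end{itemize}
To our knowledge, the first result is the first to reach the optimal sample complexity for generic targets, at every accuracy, with measurements on a bounded number of qubits at a time. Our results concern copies and measurement depth. The classical postprocessing is in general exponential, as discussed in Section~\ref{sec:discussion}.

\subparagraph{Outline.}
Section~\ref{sec:results} states the theorems. Section~\ref{sec:protocol} gives the protocol and explains why it works, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendices~\ref{app:stats} to~\ref{app:mixed}.

\section{Main Results}
\label{sec:results}
Write $D=2^n$ and $\psi=|\psi\rangle\langle\psi|$, and assume throughout that $n$ is sufficiently large. A state $4$-design is an ensemble for which $\E\,\psi^{\otimes4}$ takes its Haar value. A statement holds \emph{for a typical target} if it holds with probability $1-2^{-\Omega(n)}$ when $\psi$ is drawn from any state $4$-design. The lab state is always arbitrary and may depend on $\psi$. The single-copy estimators $\omega$ and $\xeb$ are defined in Protocol~1 below.

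\begin{theorem}[Unbiased Fidelity Estimation with Two-Qubit Measurements]
\label{thm:main}
For every $\psi$ and $\rho$, we have $\E[\omega]=F$. For a typical target, simultaneously for all $\rho$,
\[
\Var(\omega)=v_n+2F-F^2+\cO(1/n),\qquad \lim_{n\to\infty}v_n=\frac{2}{\sqrt3},
\]
where $v_n$ is given in Equation~\eqref{eq:vn}. Consequently, for any $M$ targets that satisfy this bound and any $\epsilon,\delta\in(0,\frac12)$, one data set of
\[
T=\cO\Big(\frac{1}{\epsilon^2}\ln\frac M\delta\Big)
\]
copies estimates all $M$ fidelities to additive error $\epsilon$, with failure probability at most $\delta$.
\end{theorem}

There is no lower limit on $\epsilon$. For one target, this sample complexity is optimal even among collective measurements: estimating the weight of $\psi$ in a mixture with an orthogonal state amounts to estimating the bias of a coin.

The theorem also holds if $\E\,\psi^{\otimes 4}$ is only within $2^{-Cn}$ of its Haar value in trace norm, for a large enough constant $C$. It therefore covers the outputs of random brickwork circuits of depth $\cO(n)$~\cite{BHH}, and of logarithmic-depth circuits with long-range gates and ancillas~\cite{CSBH}.

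\begin{theorem}[Cross-Entropy Tracks Fidelity]
\label{thm:xeb}
For a typical target, simultaneously for all $\rho$,
\[
\big|\E[\xeb]-F\big|\le\frac2n,\qquad \Var(\xeb)=1+2F-F^2+\cO(1/n).
\]
\end{theorem}

The score $\xeb$ needs one output probability of the target per copy, as in ordinary cross-entropy benchmarking (XEB)~\cite{Arute}. In the computational basis, XEB cannot see dephasing. Theorem~\ref{thm:xeb} shows that one layer of two-qubit gates makes it accurate under every kind of noise in the prepared state.

\begin{theorem}[Optimality of the Variance]
\label{thm:constant}
Consider any POVM, chosen independently of the target, whose elements are multiples of products of one- and two-qubit pure states. The partition may vary from one element to another. For each $\psi$, let $\omega_\psi$ be a real function of the outcome whose mean is $\langle\psi|\rho|\psi\rangle$ for all $\rho$. Then the variance of $\omega_\psi$ on $\rho=I/D$, averaged over any state $2$-design, is at least $2/\sqrt3-o(1)$. The $o(1)$ term does not depend on the POVM.
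\end{theorem}

This class includes measurements that choose their pairs and bases adaptively within a copy. The next theorem shows that the pairs have to change from copy to copy.

\begin{theorem}[Fixed Blocks Do Not Suffice]
\label{thm:fixed}
Fix integers $k\ge1$ and $d\ge2$, and partition the qubits into blocks of size $k$, where $k$ divides $n$. With probability $1-2^{-\Omega(n)}$ over a Haar-random $\psi$, the following holds. Suppose that a protocol measures one copy at a time, using POVMs whose elements are separable across the blocks. The POVMs may depend on $\psi$ and on earlier outcomes. If, for every $\rho$, it estimates $F$ to additive error $\epsilon\le\frac15\,2^{-(k+1)d}$ with probability at least $2/3$, then it uses $\Omega(n^{d-1}/\ln n)$ copies.
\end{theorem}

The case $k=1$ shows that single-qubit measurements do not suffice. It is a statement of the kind studied in~\cite{CB}, and we do not claim it as new. For general $k$, the theorem says that fixed blocks need $\Omega(\log(1/\epsilon))$ qubits each to match what random pairs achieve.

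\begin{corollary}[Mixed Targets]
\label{cor:mixed}
There is a constant $c>0$ with the following property. Let $\sigma=U\sigma_0U^\dagger$, where $\sigma_0$ is any state of rank $r\le2^{cn}$ and $U$ is drawn from a unitary $4$-design. With probability $1-2^{-\Omega(n)}$ over $U$, for every $\rho$, the data of Protocol~1 on $\cO(r^3/\epsilon^4)$ copies estimate $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ to additive error $\epsilon$ with probability at least $2/3$.
\end{corollary}

Ref.~\cite{SWBF} bounds $F(\rho,\sigma)$ above and below in terms of the fidelities with the pure components of $\sigma$. Corollary~\ref{cor:mixed} gives its value. We do not claim that the dependence on $r$ and $\epsilon$ is optimal.

\section{Fidelity Estimation and Performance Guarantees}
\label{sec:protocol}
\subsection{Fidelity Estimation Procedure}
Let $s=1$ if $n$ is odd and $s=2$ if $n$ is even, and put $m=(n-s)/2$. We use $P$ and $Q$ for Pauli strings in $\{I,X,Y,Z\}^{\otimes n}$, multiplied modulo phases. The weight of $Q$ is $|Q|$. For a state $\rho$, write $\rho_Q=\Tr(\rho Q)$. Define two distributions on $\{0,\dots,n\}$ by
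\begin{equation}
\label{eq:pq}
\sum_w p_wz^w=\Big(\frac{1+3z}{4}\Big)^n,\qquad
\sum_w q_wz^w=\Big(\frac{1+z}{2}\Big)^s\Big(\frac{1+3z^2}{4}\Big)^m .
\end{equation}
Every $q_w$ is positive because $s\ge1$.

\begin{center}
\begin{tabular}{p{0.95\textwidth}}
\hline
\textbf{Protocol 1. Estimating $\langle\psi|\rho|\psi\rangle$ with randomly paired qubits}\\
\hline
\textbf{Inputs:} $T$ copies of $\rho$ and a classical description of $|\psi\rangle$.\\[3pt]
\textbf{Output:} An estimate $\hat F$ of the fidelity.\\[3pt]
\textbf{Procedure:}
\begin{enumerate}
\item \textbf{Measurement phase.} Choose $m$ disjoint pairs of qubits uniformly at random. Apply an independent, uniformly random single-qubit Clifford gate to every qubit. Measure each pair in the Bell basis, and each of the other $s$ qubits in the $Z$ basis.
\item \textbf{Record.} Step 1 measures $\rho$ in the joint eigenbasis of a group $S$ of $D$ commuting Pauli strings. Store $S$ and the rank-one projector $\phi$ that was observed.
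\item \textbf{Single-copy estimate.} Compute one of
\[
\omega=\sum_{Q\in S}\frac{p_{|Q|}}{q_{|Q|}}\,\phi_Q\psi_Q,
\qquad
\xeb=D\Tr(\phi\psi)-1 .
\]
\item \textbf{Final estimate.} Repeat for all $T$ copies, and output the median of the means of $\Theta(\ln(M/\delta))$ equal batches, where $M$ is the number of targets.
\end{enumerate}\\
\hline
\end{tabular}
\end{center}

\paragraph{Procedure.}
The measurement phase needs a single layer of two-qubit gates and does not use $\psi$. The group $S$ is the image of
\[
S_0=\{II,XX,YY,ZZ\}^{\otimes m}\otimes\{I,Z\}^{\otimes s}
\]
under a random permutation of the qubits and random single-qubit Cliffords. These operations act transitively on the strings of each weight. Since $p$ is the weight distribution of all $D^2$ strings and $q$ is that of $S_0$,
\begin{equation}
\label{eq:aQ}
\Pr[Q\in S]=\frac{q_{|Q|}}{D\,p_{|Q|}} .
\end{equation}
Given $S$, the mean of $\phi_Q$ is $\rho_Q$ for every $Q\in S$. Hence $\E[\omega]=D^{-1}\sum_Q\rho_Q\psi_Q=F$. This is the standard shadow inversion for a Pauli-invariant ensemble~\cite{HKP,BKGJ}. The work lies in bounding the variance.

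\paragraph{Analysis.}
On a maximally mixed input, and averaged over targets, the variance of $\omega$ is essentially
\begin{equation}
\label{eq:vn}
v_n=\sum_{w\ge1}\frac{p_w^2}{q_w}.
\end{equation}
A random Pauli string has mean weight $3n/4$. A random element of a single-qubit measurement group has mean weight $n/2$, and this mismatch makes the corresponding sum grow as $(5/4)^n$. A Bell pair has mean weight $3/4$ per qubit, so here $p$ and $q$ have the same center up to $\cO(1)$. The variance of $q$ is asymptotically twice that of $p$, which gives the limit $2/\sqrt3$.

A guarantee for every $\rho$ needs more. We must control the operator whose expectation in $\rho$ is the second moment of $\omega$. Appendix~\ref{app:variance} splits it into parts of degree $0$, $1$, and $2$ in $\psi$. The constant part is $v_nI$. The quadratic part is exponentially small, because two independent groups $S$ and $S'$ have few common elements. The linear part has the form $\sum_Pc_PP\psi P$, and we show that it is $2\psi+\cO(1/n)$ in operator norm.

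\subsection{Why the Pairs Must Be Random}
A Pauli error $P$ leaves the outcome distribution unchanged whenever $P\in S$. A single-qubit Pauli measurement misses a random error on one qubit with probability $1/3$. On a fixed block of $k$ qubits, every stabilizer basis contains a fraction $1/(2^k+1)$ of the nontrivial errors on that block. The hard instances of Theorem~\ref{thm:fixed} are built from such errors.

A Bell measurement detects every error that touches exactly one qubit of the pair. An error can therefore be missed only if its support is a union of measured pairs and unpaired qubits. The lab state is prepared before the pairs are drawn, so for a nontrivial error of small weight this has probability $\cO(1/n)$. Errors of large weight are too numerous to treat one at a time. This is where we use the fourth moments of the target.

\section{Worked Examples}
\label{sec:examples}
The following calculations are exact.
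\begin{itemize}
\item \textbf{Small systems}: Equation~\eqref{eq:vn} gives $v_3=567/512\approx1.11$ and $v_5=38511/32768\approx1.18$. The limit is $2/\sqrt3\approx1.155$.
\item \textbf{An unpaired qubit is needed}: Let $\tilde A=Y^{\otimes n}A^{\mathsf T}Y^{\otimes n}$ denote time reversal, so that $\tilde Q=(-1)^{|Q|}Q$. If all qubits were paired, every string in $S$ would have even weight. The lab states $\psi$ and $\tilde\psi$ would then give identical data, although they are typically almost orthogonal.
\item \textbf{The target matters}: For $\psi=\rho=|0^n\rangle\langle0^n|$, each pair and each unpaired qubit contributes a $Z$-type generator to $S$ with probability $1/3$. Thus $\E[\xeb]=(4/3)^{m+s}-1$, and Theorem~\ref{thm:xeb} cannot hold for all targets.
\end{itemize}

\section{Discussion}
\label{sec:discussion}
For generic targets, almost all of the advantage of global Clifford measurements over single-qubit measurements is already present in the first layer of two-qubit gates. Protocol~1 also keeps a practical feature emphasized in~\cite{SWBF}: the data can be collected first and compared with many targets later. It has three costs.
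\begin{itemize}
\item It needs two-qubit gates between arbitrary qubits. We do not know how sparse the graph of available pairs can be.
\item It needs more access to the target than the computational-basis amplitudes used in~\cite{HPS,SWBF}. Computing $\xeb$ takes one overlap between $|\psi\rangle$ and a product of two-qubit states. Computing $\omega$ from a state vector takes $\cO(n2^n)$ operations per copy.
\item The guarantees are asymptotic, and we have not optimized the exponentially small terms. We have not proved them for one-dimensional circuits of logarithmic depth, which are designs only to a much coarser accuracy.
\end{itemize}

\appendix

\section{Statistics of the Random Pairing}
\label{app:stats}

\begin{lemma}[Weights]
\label{lem:weights}
We have $p_w/q_w\le6n$ for all $w$, and $v_n\to2/\sqrt3$.
\end{lemma}

\begin{proof}
Let $J,J'$ be independent $\mathrm{Bin}(m,3/4)$ variables, and write $B_j=\Pr[J=j]$. Then $p$ is the law of $J+J'+\mathrm{Bin}(s,3/4)$, and $q$ is the law of $2J+\mathrm{Bin}(s,1/2)$. Log-concavity of $B$ and the Cauchy--Schwarz inequality give
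\[
\Pr[J+J'=u]=\sum_iB_iB_{u-i}
\le\sqrt{B_{\lfloor u/2\rfloor}B_{\lceil u/2\rceil}}\,\sum_i\sqrt{B_iB_{u-i}}
\le\sqrt{B_{\lfloor u/2\rfloor}B_{\lceil u/2\rceil}} .
\]
Put $j=\min\{\lfloor w/2\rfloor,m\}$. Then $0\le w-2j\le s$, so $q_w\ge B_j/4$. Consecutive values of $B$ differ by a factor of at most $3m$. Therefore
\[
p_w\le\max_{|j'-j|\le1}B_{j'}\le3mB_j\le6n\,q_w .
\]

By this bound and Hoeffding's inequality, the terms of $v_n$ with $|w-3n/4|>n^{0.6}$ sum to $o(1)$. For the other terms, put $V=3n/16$ and $x=(w-3n/4)/\sqrt V$. The de Moivre--Laplace theorem gives, uniformly in this range,
\[
p_w=(1+o(1))\frac{e^{-x^2/2}}{\sqrt{2\pi V}},\qquad
q_w=(1+o(1))\frac{e^{-x^2/4}}{\sqrt{4\pi V}} .
\]
The second formula uses that $\mathrm{Bin}(s,1/2)$ is even with probability exactly $1/2$. Hence $v_n\to\pi^{-1/2}\int e^{-3x^2/4}\,dx=2/\sqrt3$.
\end{proof}

\begin{lemma}[Intersections]
\label{lem:intersect}
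Let $S,S'$ be independent groups drawn as in Protocol~1, and let $K=|S\cap S'|$. Then $\E K^2=\cO(n^8)$.
\end{lemma}

\begin{proof}
Draw the two matchings on the same set of qubits. Within a measured pair, the letter of a group element on one qubit determines its letter on the other. An element of $S\cap S'$ is therefore determined by one letter in each connected component of the union of the matchings.

Complete each matching by one extra edge. If $s=2$, this edge joins the two unpaired qubits. If $s=1$, it joins the unpaired qubit to a dummy vertex. This gives two independent uniform perfect matchings on $2(m+1)$ vertices. If their union has $C$ cycles, counting double edges, then the original union has at most $C+2$ components. Thus $K\le4^{C+2}$.

Expose the second matching edge by edge, always extending the current alternating path. When $j$ edges remain to be exposed, the path closes with probability $1/(2j-1)$, whatever has happened before. So
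\[
\E\,16^{C}=\prod_{j=1}^{m+1}\Big(1+\frac{15}{2j-1}\Big)=\cO(n^{15/2}).\qedhere
\]
\end{proof}

A \emph{syndrome} is a character $e:S\to\{\pm1\}$, and $\one$ is the trivial one. A Pauli string $P$ has the syndrome $e_P$ defined by $PQP=e_P(Q)Q$. Each syndrome is shared by exactly $D$ strings, which form a coset of $S$. We also need
\[
e_*(Q)=(-1)^{|Q|}.
\]
On $S$, the parity of $|Q|$ is determined by the unpaired qubits alone. So $e_*$ is a character, and $e_*\ne\one$ because $s\ge1$.

\begin{lemma}[Syndromes]
\label{lem:syndrome}
Let $1\le w\le n/50$, and let $P$ be a uniformly random string of weight $w$. For every syndrome $e$ of $S_0$, we have $\Pr[e_P=e]\le0.7/n$.
\end{lemma}

\begin{proof}
Generate the $w$ nontrivial letters of $P$ in random order, and condition on the first $w-1$. The last one is uniform among $3(n-w+1)$ strings of weight one. At most two strings of weight one share a syndrome. Indeed, on a pair, each nontrivial syndrome comes from one letter on either qubit. On an unpaired qubit, the nontrivial syndrome comes from $X$ and $Y$. The trivial syndrome comes from the $s\le2$ letters $Z$ on unpaired qubits. The probability is thus at most $2/(3\cdot0.98n)\le0.7/n$.
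\end{proof}

\section{Bounding the Bias and the Variance}
\label{app:variance}
We write $\|\cdot\|$ for the operator norm. The symbol $\|\cdot\|_p$ denotes the Schatten norm of a matrix or the $\ell_p$ norm of an array.

Every expectation over $\psi$ in this appendix is the expectation of a polynomial of degree at most four in the entries of the matrix $\psi$. We may therefore compute it for a Haar-random target. The coefficients of these polynomials are $2^{\cO(n)}$, which gives the extension to approximate designs stated after Theorem~\ref{thm:main}.

Let $g\in\mathbb C^D$ be a standard complex Gaussian vector, so that $\E\,gg^\dagger=I$. We represent the target by
\begin{equation}
\label{eq:polar}
gg^\dagger=RD\,\psi,\qquad \E R=1,\qquad \E R^2=1+1/D,
\end{equation}
where $R=\|g\|_2^2/D$ is independent of the Haar-random state $\psi$.

\subsection{Pauli Mixtures of the Target}
For a real array $b$ indexed by Pauli strings, define
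\[
\Lambda_b=\sum_Pb_P\,(P\psi P-I/D).
\]
Time reversal is an involution, and it can be written as $\tilde A=D^{-1}\sum_P(-1)^{n-|P|}PAP$. Hence, for all matrices $A$,
\begin{equation}
\label{eq:check}
\sum_Pb_PPAP=\sum_P\check b_PP\tilde AP,
\qquad\text{where}\quad
\check b_P=\frac1D\sum_{P'}(-1)^{n-|PP'|}\,b_{P'} .
\end{equation}
The first identity determines $\check b$ uniquely. The map $b\mapsto\check b$ is an orthogonal involution whose matrix has entries $\pm1/D$. It is a form of the shadow transform of Rains~\cite{Rains}. We also write it as $b\mapsto b^\vee$.

\begin{lemma}[Fourth Moment]
\label{lem:fourth}
$\E\|\Lambda_b\|_4^4\le16\big(\|b\|_4^4+\|\check b\|_4^4+2\|b\|_2^4/D\big)$.
\end{lemma}

\begin{proof}
We use decoupling followed by flattening, a method due to Haagerup and Pisier~\cite{HP}; see also~\cite{BLNH}. Write $g=(g'+g'')/\sqrt2$ with $g',g''$ independent standard complex Gaussian vectors. Then $2\,\E[g'g''^\dagger\mid g]=gg^\dagger-I$, so $\psi-I/D=2D^{-1}\E[g'g''^\dagger\mid\psi]$. By Jensen's inequality, $\E\|\Lambda_b\|_4^4\le16\,\E\|\Xi\|_4^4$, where
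\[
\Xi_{ij}=\sum_{k,l}t_{ijkl}\,g'_k\overline{g''_l},\qquad
t_{ijkl}=\frac1D\sum_Pb_PP_{ik}\overline{P_{jl}} .
\]
For rectangular matrices $A_k$, Wick's formula gives the identity
\[
\E\Big\|\sum_kg_kA_k\Big\|_4^4=\Tr\Big(\sum_kA_kA_k^\dagger\Big)^2+\Tr\Big(\sum_kA_k^\dagger A_k\Big)^2 .
\]
The two terms are the fourth powers of the Schatten $4$-norms of the matrices obtained by adding $k$ to the column index and to the row index. Apply this identity to $g'$ and then to $\overline{g''}$. It expresses $\E\|\Xi\|_4^4$ as a sum over the four arrangements of $t$ as a matrix with $i$ among the row indices and $j$ among the column indices.
\begin{itemize}
\item The arrangement $(ik\,|\,jl)$ has singular values $|b_P|$, because the matrices $P/\sqrt D$ are orthonormal.
\item By Equation~\eqref{eq:check}, $t_{ijkl}=D^{-1}\sum_P\check b_P(PY^{\otimes n})_{il}\overline{(PY^{\otimes n})_{jk}}$. So $(il\,|\,jk)$ has singular values $|\check b_P|$.
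\item Orthogonality of the Pauli strings gives $\sum_{j,k,l}t_{ijkl}\overline{t_{i'jkl}}=\delta_{ii'}\|b\|_2^2/D$. So $(i\,|\,jkl)$ contributes $\|b\|_2^4/D$, and so does $(ikl\,|\,j)$ by symmetry.\qedhere
\end{itemize}
\end{proof}

For a measurement outcome $\phi$ and a syndrome $e$, let $\phi^e=D^{-1}\sum_{Q\in S}e(Q)\phi_QQ$. Then $P\phi P=\phi^{e_P}$ and $\tilde\phi=\phi^{e_*}$, and the $\phi^e$ are the $D$ projectors of the measured basis.

Let $\nu$ be the law of $(S,\phi)$ when $\rho=I/D$, so that $\phi$ is uniform in its basis. For general $\rho$, the outcome has density $D\Tr(\rho\phi)$ with respect to $\nu$. The mean of a statistic $\xi$ is therefore the expectation in $\rho$ of the operator $D\,\E_\nu[\xi\phi]$.

A \emph{kernel} $\kappa$ is a real function on the syndromes of $S_0$. We carry it over to $S$ by the permutation and the Cliffords that map $S_0$ to $S$.

\begin{prop}[Linear Statistics]
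\label{prop:linear}
Fix a kernel $\kappa$, and let
\[
\mathcal L_\kappa=D\,\E_\nu\Big[\sum_e\kappa_e\big(D\Tr(\phi^e\psi)-1\big)\,\phi\Big].
\]
For a typical target,
\[
\big\|\mathcal L_\kappa-\kappa_\one\,\psi-\kappa_{e_*}\tilde\psi\big\|\le\frac{2\|\kappa\|_1}{n}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1: The coefficients.}
Averaging over conjugation by $S$ dephases a matrix in the measured basis. Hence, for fixed $S$ and any matrix $A$,
\[
D\sum_\phi\Tr(\phi^eA)\,\phi=\sum_{P:\,e_P=e}PAP .
\]
It follows that $\mathcal L_\kappa=\Lambda_c$ with $c_P=\E_S[\kappa_{e_P}]$. Since $\Tr(\phi^eA)=\Tr(\phi^{ee_*}\tilde A)$, the same identity gives $\check c_P=\E_S[\kappa_{e_Pe_*}]$.

By symmetry, $c_P$ and $\check c_P$ depend only on $|P|$. They can be computed by fixing $S=S_0$ and averaging over the strings of that weight. Thus $c_I=\kappa_\one$ and $\check c_I=\kappa_{e_*}$, and Lemma~\ref{lem:syndrome} gives
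\begin{equation}
\label{eq:light}
|c_P|,\ |\check c_P|\le0.7\,\|\kappa\|_1/n\qquad\text{for }1\le|P|\le n/50 .
\end{equation}
A coset of $S$ and a coset of $S'$ share at most $K=|S\cap S'|$ strings. By Lemma~\ref{lem:intersect},
\begin{equation}
\label{eq:c2}
\|\check c\|_2^2=\|c\|_2^2=\E_{S,S'}\sum_P\kappa_{e_P}\kappa_{e'_P}\le\|\kappa\|_1^2\,\E K=\cO(n^4)\,\|\kappa\|_1^2 ,
\end{equation}
where $e'_P$ is the syndrome of $P$ for $S'$.

\textbf{Step 2: The heavy strings.}
Call $P$ \emph{light} if $|P|\le n/50$, and \emph{heavy} otherwise. The entropy bound on binomial sums shows that there are $L\le2^{n/5}$ light strings. Use superscripts $\mathrm l$ and $\mathrm h$ for the restrictions of an array to light and heavy strings. Define $b$ by $c=c^{\mathrm l}+(\check c^{\,\mathrm l})^\vee+b$. Then
\begin{equation}
\label{eq:split}
\Lambda_c=\sum_{P\text{ light}}c_P(P\psi P-I/D)+\sum_{P\text{ light}}\check c_P(P\tilde\psi P-I/D)+\Lambda_b ,
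\end{equation}
and
\[
b=c^{\mathrm h}-(\check c^{\,\mathrm l})^\vee,\qquad \check b=\check c^{\,\mathrm h}-(c^{\mathrm l})^\vee .
\]
Each heavy weight class contains at least $3^{n/50}$ strings, and $c$ is constant on it. So $\|c^{\mathrm h}\|_\infty\le3^{-n/100}\|c\|_2$. Also $\|(c^{\mathrm l})^\vee\|_\infty\le\|c^{\mathrm l}\|_1/D\le\sqrt L\,\|c\|_2/D$. The same bounds hold with $\check c$ in place of $c$. Therefore
\[
\|b\|_\infty,\ \|\check b\|_\infty\le2\cdot3^{-n/100}\|c\|_2,\qquad \|b\|_2=\|\check b\|_2\le2\|c\|_2 .
\]
Since $\|b\|_4^4\le\|b\|_\infty^2\|b\|_2^2$, and likewise for $\check b$, Lemma~\ref{lem:fourth} gives $\E\|\Lambda_b\|_4^4=\cO(3^{-n/50})\|c\|_2^4$. By Markov's inequality, $\|\Lambda_b\|\le3^{-n/400}\|c\|_2$ for a typical target.

\textbf{Step 3: The light strings.}
Let $G$ be the Gram matrix of the vectors $P|\psi\rangle$ with $P$ light. Since $\E\psi_Q^2=1/(D+1)$ for $Q\ne I$, we have $\E\|G-I\|_2^2\le L^2/D$. So $\|G\|\le1.1$ for a typical target. Equation~\eqref{eq:light} then gives
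\[
\Big\|\sum_{1\le|P|\le n/50}c_PP\psi P\Big\|\le\|G\|\max_{1\le|P|\le n/50}|c_P|\le0.77\,\|\kappa\|_1/n .
\]
Time reversal preserves the operator norm and maps $P\psi P$ to $P\tilde\psi P$. So the same bound holds for the corresponding sum with $\check c$ and $\tilde\psi$.

The multiples of $I/D$ displayed in Equation~\eqref{eq:split} have total norm at most $2\sqrt L\,\|c\|_2/D$. By Equation~\eqref{eq:c2}, they and $\Lambda_b$ together contribute $2^{-\Omega(n)}\|\kappa\|_1$. The terms with $P=I$ are $\kappa_\one\psi+\kappa_{e_*}\tilde\psi$, which completes the proof.
\end{proof}

\subsection{The Second Moment}
Let $f:\{0,\dots,n\}\to\mathbb R$ satisfy $f(0)=0$. Define
\[
\omega_f=\sum_{Q\in S}f(|Q|)\,\phi_Q\psi_Q,\qquad
h_e=\frac1D\sum_{Q\in S}f(|Q|)\,e(Q),\qquad
v_f=\sum_wq_wf(w)^2 .
\]
Then $h$ is a kernel, and Parseval's identity gives $\sum_eh_e^2=v_f$. Moreover $\omega_f=D\Tr(H_\phi\psi)$, where
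\[
H_\phi=\frac1D\sum_{Q\in S}f(|Q|)\,\phi_QQ=\sum_eh_e\phi^e,\qquad \Tr H_\phi=0 .
\]

\begin{prop}[Second Moment]
\label{prop:second}
Suppose that $\|f\|_\infty\le6n$ and $v_f=\cO(1)$, and let $W=D\,\E_\nu[\omega_f^2\,\phi]$. For a typical target,
\[
\big\|W-v_fI-2h_\one^2\,\psi-2h_{e_*}^2\tilde\psi\big\|=\cO(1/n).
\]
\end{prop}

\begin{proof}
Write $H=H_\phi$. The variables $x_e=g^\dagger\phi^eg$ are independent and exponentially distributed with mean one, and $g^\dagger Hg=\sum_eh_e(x_e-1)$. Square this sum and use
\[
(x-1)^2=1+2(x-1)+(x^2-4x+2).
\]
The result is the Wick expansion
\begin{equation}
\label{eq:wick}
(g^\dagger Hg)^2=v_f+2\sum_eh_e^2\,(x_e-1)+\mathcal W(H\otimes H).
\end{equation}
Here $\mathcal W(A)$ is the Wick ordering of the quartic polynomial $(g\otimes g)^\dagger A(g\otimes g)$; see~\cite{Janson}. It is linear in $A$. If $\Pi$ projects onto the symmetric subspace, Wick's formula gives
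\begin{equation}
\label{eq:isometry}
\E|\mathcal W(A)|^2=4\|\Pi A\Pi\|_2^2\le4\|A\|_2^2 .
\end{equation}

By Equation~\eqref{eq:polar}, $g^\dagger Hg=R\,\omega_f$ and $x_e=RD\Tr(\phi^e\psi)$. Multiply Equation~\eqref{eq:wick} by $D\phi$, and average over $\nu$ and over $R$. This gives
\begin{equation}
\label{eq:W}
(1+1/D)\,W=v_fI+2\mathcal L_{h^2}+\Gamma,\qquad
\Gamma=\E_R\,D\,\E_\nu\big[\mathcal W(H_\phi\otimes H_\phi)\,\phi\big].
\end{equation}
The first identity shows that $\Gamma$ is a polynomial of degree at most two in $\psi$. Apply Jensen's inequality and then Equation~\eqref{eq:isometry} to each entry of $\Gamma$. With $(S,\phi)$ and $(S',\phi')$ drawn independently from $\nu$,
\[
\E\|\Gamma\|_2^2\le4D^2\,\E\Big[\Tr(\phi\phi')\,\big(\Tr H_\phi H_{\phi'}\big)^2\Big].
\]
Only the strings in $S\cap S'$ contribute to $\Tr H_\phi H_{\phi'}$, so its absolute value is at most $\|f\|_\infty^2K/D$. Given $S$ and $S'$, the mean of $\Tr(\phi\phi')\ge0$ is $1/D$. By Lemma~\ref{lem:intersect},
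\[
\E\|\Gamma\|_2^2\le\frac{4\|f\|_\infty^4\,\E K^2}{D}=\cO\Big(\frac{n^{12}}{D}\Big).
\]
So $\|\Gamma\|\le D^{-1/4}$ for a typical target. Finally, apply Proposition~\ref{prop:linear} to the kernel $h^2$, whose $\ell_1$ norm is $v_f$, and substitute into Equation~\eqref{eq:W}.
\end{proof}

\subsection{Proofs of the Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Unbiasedness was shown after Equation~\eqref{eq:aQ}. Take $f(w)=p_w/q_w$ for $w\ge1$. Then $\omega=\omega_f+1/D$ and $v_f=v_n$, and Lemma~\ref{lem:weights} verifies the hypotheses of Proposition~\ref{prop:second}. The two relevant kernel values are
\[
h_\one=\sum_{w\ge1}p_w=1-4^{-n},\qquad
h_{e_*}=\sum_{w\ge1}(-1)^wp_w=(-1/2)^n-4^{-n}.
\]
Thus $\|W-v_nI-2\psi\|=\cO(1/n)$ for a typical target. For every $\rho$,
\[
\Var(\omega)=\Tr(W\rho)-(F-1/D)^2=v_n+2F-F^2+\cO(1/n).
\]
This is at most $3$. By Chebyshev's inequality, the mean of a batch of $\lceil12/\epsilon^2\rceil$ copies is within $\epsilon$ of $F$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\ln(M/\delta)\rceil$ batch means fails with probability at most $\delta/M$. A union bound over the targets completes the proof.
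\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xeb}]
Let $\kappa$ be the indicator of the trivial syndrome. Then $\E[\xeb]=\Tr(\mathcal L_\kappa\rho)$. Since $e_*\ne\one$, Proposition~\ref{prop:linear} gives $\|\mathcal L_\kappa-\psi\|\le2/n$.

For the variance, note that $\xeb=\omega_f$ with $f(w)=1$ for $w\ge1$. In this case $v_f=h_\one=1-1/D$ and $h_{e_*}=-1/D$. Proposition~\ref{prop:second} gives $\E[\xeb^2]=1+2F+\cO(1/n)$.
\end{proof}

\section{Lower Bounds}
\subsection{Two-Qubit Measurements}
\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Write the POVM elements as $D\phi\,\nu(d\phi)$, where $\nu$ is now the outcome law of this POVM on $I/D$. Unbiasedness means that $D\,\E_\nu[\omega_\psi\phi]=\psi$. The variance on $I/D$ is $\E_\nu[\omega_\psi^2]-D^{-2}$.

Let $x_w=(w-3n/4)/\sqrt{3n/16}$ and $u_w=e^{-x_w^2/4}$. We test $\omega_\psi$ against
\[
\xi_\psi(\phi)=\sum_{Q\ne I}u_{|Q|}\,\psi_Q\phi_Q .
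\]
For a $2$-design, $\E\,\psi_Q\psi_{Q'}=\delta_{QQ'}/(D+1)$ whenever $Q,Q'\ne I$. Hence
\[
\E_\psi\E_\nu[\omega_\psi\xi_\psi]=\frac{D}{D+1}\sum_{w\ge1}p_wu_w=\sqrt{2/3}+o(1),
\qquad
\E_\psi[\xi_\psi(\phi)^2]\le\sum_wq^\phi_w\,u_w^2 ,
\]
where $q^\phi_w=D^{-1}\sum_{|Q|=w}\phi_Q^2$. The first limit is the central limit theorem.

The distribution $q^\phi$ is the law of a sum of independent contributions, one from each block of $\phi$. A one-qubit block has mean $1/2$ and variance $1/4$. The two Bloch vectors of a two-qubit pure state have the same squared length $\tau\in[0,1]$. Such a block contributes $0$, $1$, or $2$ with probabilities $1/4$, $\tau/2$, and $3/4-\tau/2$. Its mean is $3/2-\tau/2$ and its variance is $3/4-\tau^2/4$. So $q^\phi$ has mean $3n/4-t$ for some $t\ge0$, and its variance lies in $[3n/8-t/2,\,3n/8]$.

If $t>n^{0.6}$, Hoeffding's inequality gives $\sum_wq_w^\phi u_w^2=o(1)$. Otherwise, the Berry--Esseen theorem shows that the law of $x_w$ under $q^\phi$ is within $o(1)$, in Kolmogorov distance, of a normal law with variance $2$ and some mean $\mu$. Under that law, the mean of $e^{-x^2/2}$ is $e^{-\mu^2/6}/\sqrt3$. In both cases, uniformly in $\phi$,
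\[
\sum_wq_w^\phi u_w^2\le1/\sqrt3+o(1).
\]
The Cauchy--Schwarz inequality now gives $\E_\psi\E_\nu[\omega_\psi^2]\ge\frac23\sqrt3-o(1)=2/\sqrt3-o(1)$.
\end{proof}

\subsection{Fixed Blocks}
The hard instances below invert a binomial thinning of the error weight, as in the population-recovery approach to Pauli noise of Flammia and O'Donnell~\cite{FO}. The net over product states follows~\cite{GFE,BMW}. We use two standard facts from~\cite{HLSW}.
\begin{enumerate}
\item[(i)] For $0<\eta<1$, the pure states in dimension $N$ have an $\eta$-net in trace norm with at most $(5/\eta)^{2N}$ elements.
\item[(ii)] If $\Pi$ is a projector of rank $N$, $\psi$ is Haar random, and $0<t<1$, then $|D\Tr(\Pi\psi)/N-1|\ge t$ has probability at most $2e^{-cNt^2}$, where $c>0$ is universal.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\ell=n/k$ and $\theta=1/(2^k+1)$. Let $\rho_w$ be the average of $P\psi P$ over the strings that are nontrivial on exactly $w$ blocks. Define
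\[
\Delta=\sum_{w=0}^d\binom dw(-\theta)^{d-w}\rho_w-(1-\theta)^d\,\frac ID .
\]
The coefficients sum to zero. Their absolute values sum to $\zeta=(1+\theta)^d+(1-\theta)^d$, which lies in $[2,\,2(4/3)^d]$. Hence $\Delta=\frac\zeta2(\tau_+-\tau_-)$ for two states $\tau_\pm$. Our lab states are $\rho_\pm=\frac12(\tau_\pm+I/D)$, so that $\rho_+-\rho_-=\Delta/\zeta$.

\textbf{The fidelities differ.}
For $w\ge1$, the mean of $\Tr(\rho_w\psi)$ is $1/(D+1)$. By Markov's inequality, with probability $1-2^{-\Omega(n)}$ the fidelities of $\rho_+$ and $\rho_-$ differ by
\[
\theta^d/\zeta-o(1)\ \ge\ \tfrac12(3\theta/4)^d-o(1)\ \ge\ \tfrac12\,2^{-(k+1)d}-o(1)\ >\ 2\epsilon .
\]
The protocol must therefore distinguish $\rho_+$ from $\rho_-$.

\textbf{The outcomes are close.}
Let $\phi=\phi_1\otimes\dots\otimes\phi_\ell$ be a pure state that is a product across the blocks. Conjugation by a random nontrivial string on block $i$ maps $\phi_i$, on average, to
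\[
\frac{2^kI-\phi_i}{4^k-1}=\theta\,\phi_i+(1-\theta)\,\frac{I-\phi_i}{2^k-1}.
\]
Define
\[
\Pi_j=\sum_{|A|=j}\ \bigotimes_{i\in A}(I-\phi_i)\otimes\bigotimes_{i\notin A}\phi_i ,
\]
where $A$ ranges over sets of blocks. This is a projector of rank $N_j=\binom\ell j(2^k-1)^j$. With $y_j(\phi)=D\Tr(\Pi_j\psi)/N_j$,
\[
D\Tr(\rho_w\phi)=\sum_j\binom wj(1-\theta)^j\theta^{w-j}\,y_j(\phi).
\]
Binomial inversion gives $D\Tr(\Delta\phi)=(1-\theta)^d\,(y_d(\phi)-1)$.

Let $\beta$ be the maximum of $|D\Tr(\Delta\phi)|$ over all such $\phi$. Take a $1/(2\ell)$-net on each block. By (i), the product net has $e^{\cO(n\ln n)}$ elements. For pure $\phi_i$ and $\phi_i'$, the difference $\phi_i-\phi_i'$ equals $\frac12\|\phi_i-\phi_i'\|_1$ times a difference of two pure states. Replacing the factors of $\phi$ by net points one at a time thus changes $D\Tr(\Delta\phi)$ by at most $\beta/2$ in total. So $\beta$ is at most twice the maximum over the net.

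We have $N_d=\Theta(n^d)$ with $d\ge2$. Fact (ii) and a union bound give
\[
\beta^2=\cO(n^{1-d}\ln n)
\]
with probability $1-2^{-\Omega(n)}$.

Any separable POVM can be refined so that its elements are $D\nu(\phi)\phi$, with $\phi$ a pure product state and $\nu$ a probability distribution. Since $D\Tr(\rho_-\phi)\ge1/2$, the $\chi^2$-divergence between its outcome laws on $\rho_+$ and $\rho_-$ is at most $2\beta^2$. The relative entropy is at most the $\chi^2$-divergence. By the chain rule, the two transcripts of $T$ adaptive measurements have relative entropy at most $2T\beta^2$. Pinsker's inequality then forces $T=\Omega(\beta^{-2})=\Omega(n^{d-1}/\ln n)$.
\end{proof}

\section{Estimating the Fidelity with Mixed States}
\label{app:mixed}
\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Write $\sigma=\sum_{j=1}^r\lambda_j|\psi_j\rangle\langle\psi_j|$ with orthonormal $|\psi_j\rangle$, each the image under $U$ of a fixed eigenvector of $\sigma_0$. Put $\lambda=\mathrm{diag}(\lambda_j)$ and $A_{jl}=\langle\psi_j|\rho|\psi_l\rangle$. Then
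\[
\sqrt{F(\rho,\sigma)}=\Phi(A),\qquad\text{where}\quad\Phi(A)=\Tr\sqrt{\lambda^{1/2}A\lambda^{1/2}} .
\]
Each of the $\cO(r^2)$ vectors $|\psi_j\rangle$, $(|\psi_j\rangle+|\psi_l\rangle)/\sqrt2$, and $(|\psi_j\rangle+i|\psi_l\rangle)/\sqrt2$, with $j<l$, is distributed as a state $4$-design. If $c$ is small enough, a union bound shows that Theorem~\ref{thm:main} applies to all of them.

By polarization, each $A_{jl}$ is a fixed linear combination of at most four of the corresponding fidelities. Sample means over $T$ copies therefore give a Hermitian estimate $\hat A$ with $\E\|\hat A-A\|_2^2=\cO(r^2/T)$. Replacing $\hat A$ by its positive part does not increase this error. Then $E=\hat A-A$ satisfies $\E\|E\|_1=\cO(\sqrt{r^3/T})$.

Rotfel'd's inequality states that $\Tr\sqrt{B+B'}\le\Tr\sqrt B+\Tr\sqrt{B'}$ for $B,B'\succeq0$; it is also the tool used for mixed targets in~\cite{SWBF}. Together with $B\preceq B'+|B-B'|$, it gives $|\Tr\sqrt B-\Tr\sqrt{B'}|\le\Tr\sqrt{|B-B'|}$. By H\"older's inequality for Schatten quasi-norms,
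\[
|\Phi(\hat A)-\Phi(A)|\le\big\|\lambda^{1/2}E\lambda^{1/2}\big\|_{1/2}^{1/2}
\le\big(\|\lambda^{1/2}\|_2^2\,\|E\|_1\big)^{1/2}=\|E\|_1^{1/2}.
\]
For $T=\cO(r^3/\epsilon^4)$, Markov's inequality makes this at most $\epsilon/2$ with probability at least $2/3$. The estimate $\min\{\Phi(\hat A),1\}^2$ is then within $\epsilon$ of $F(\rho,\sigma)$.
\end{proof}

\end{document}
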